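# A Short Proof of the Asymptotic Normality of the Bernstein Density Copula for Exponentially Mixing Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that the Bernstein density copula estimator with known margins is asymptotically normal under exponential α-mixing. It applies at interior points where the density is positive and twice differentiable, for a range of bandwidths containing that of Bouezmarni, Rombouts, and Taamouti (2008). One bound on cumulants replaces their blocking argument. Their centering and scaling can fail under their stated hypotheses, and we determine exactly when these are valid. We also derive the bias, the variance and, for bounded second derivatives, their uniform almost sure rate on compact subsets of the open cube.

**Key words:** Copula density; Bernstein polynomial; α-mixing; cumulants; central limit theorem.

## 1 Introduction

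By the theorem of Sklar (1959), the dependence among the components of a continuous random vector is described by its copula. When no parametric family suggests itself, the density of this copula has to be estimated nonparametrically. Since it lives on the unit cube, Bernstein polynomials are a natural smoother.

Vitale (1975) applies these polynomials to density estimation, and Sancetta and Satchell (2004) apply them to copulas. Janssen, Swanepoel, and Veraverbeke (2014) allow unknown margins. For α-mixing data with known margins, Bouezmarni, Rombouts, and Taamouti (2008), hereafter BRT, state four propositions. The last is a central limit theorem with explicit bias and variance. Our comparisons refer to that working paper; we have not examined the hypotheses of the 2010 journal version.

Such limit theorems are usually proved in one of two ways. The first cuts the sample into large and small blocks, discards the small blocks and a remainder, decouples the large blocks, and checks a Lyapunov or Lindeberg condition. BRT take this route, as do Daayeb, Khardani, and Ouimet (2025) for Dirichlet kernels and Belzile, Genest, Ouimet, and Richards (2025) for Wishart kernels. The second replaces the summands one at a time by Gaussian variables and estimates the resulting covariances and Taylor remainders; see Bardet, Doukhan, Lang, and Ragache (2008) and El Machkouri (2010) for ordinary kernels. With assumptions on joint densities, both methods also reach polynomial rates of dependence, which we do not consider.

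In this paper we bound the cumulants of the estimator directly. The proof has no blocks, no Gaussian replacement, and no appeal to a central limit theorem for independent variables. It needs neither stationarity nor joint densities. Under exponential mixing, it gives asymptotic normality at every interior point where the density is positive and twice differentiable, for all bandwidths allowed by BRT.

The statements of BRT cannot all be proved as printed. We give counterexamples on three points.

1. Mixing alone does not imply their variance formula. A nonnegative term is missing, which tends to zero when the pair densities are locally uniformly bounded.
2. Their centering can fail when the bandwidth grows slowly. It is valid when their condition $k_n=O(n^{2/(4+d)})$ is read as an exact order.
3. Their uniform rate fails on the whole cube. For bounded second derivatives, it holds on compact subsets of the interior.

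Proposition 4 gives a necessary and sufficient condition for their central limit theorem. It therefore proves that theorem in every case in which it is true.

The method of cumulants is classical; see Janson (1988), Saulis and Statulevičius (1991), and the survey of Döring, Jansen, and Schubert (2022). Splitting a tuple of indices at its largest gap is a standard part of it. The closest argument we know is that of Björklund and Gorodnik (2017), who distinguish clustered from separated tuples on a logarithmic scale. Our contribution is to apply the method to this estimator, where the nonnegativity of the kernel supplies both the moment bound and the lower bound on the variance.

Section 2 defines the estimator and derives three properties of its kernel. Section 3 proves the four propositions, and Section 4 contains final comments.

## 2 Bernstein copula estimator

Let $X_1,X_2,\dots$ be random vectors in $\mathbb R^d$ with a common density and known marginal distribution functions $F_1,\dots,F_d$. Each $S_i=(F_1(X_{i1}),\dots,F_d(X_{id}))$ has the copula density $c$. Let $\alpha(h)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $t$, all $A\in\sigma(S_i:i\le t)$ and all $B\in\sigma(S_i:i\ge t+h)$. The mixing condition is

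$$\alpha(h)\le C_0\rho^h,\qquad h\ge1, \tag{1}$$

for some $C_0<\infty$ and $0<\rho<1$. If $\xi\in[0,a]$ is a function of $(S_i)_{i\le t}$ and $\eta\in[0,b]$ is a function of $(S_i)_{i\ge t+h}$, then Hoeffding's covariance identity gives

$$|\mathrm{Cov}(\xi,\eta)|=\left|\int_0^a\!\!\int_0^b \mathrm{Cov}(\mathbf 1_{\{\xi>x\}},\mathbf 1_{\{\eta>y\}})\,dy\,dx\right|\le ab\,\alpha(h). \tag{2}$$

For an integer bandwidth $k=k_n$, put $p_v(x)=\binom{k-1}{v}x^v(1-x)^{k-1-v}$. The estimator of BRT equals, almost surely,

$$\hat c(s)=\frac1n\sum_{i=1}^nK_k(s,S_i),\qquad K_k(s,u)=k^d\prod_{j=1}^dp_{\lfloor ku_j\rfloor}(s_j),\quad u\in[0,1)^d. \tag{3}$$

Throughout, $k\to\infty$, $|\cdot|$ is the maximum norm, and

$$K_i=K_k(s,S_i),\qquad \mu=EK_i=E\hat c(s),\qquad M=k^{d/2}.$$

*Moments.* The function $K_k(s,\cdot)$ is the density of the vector $Z$ with coordinates $Z_j=(B_j+U_j)/k$. Here $B_j$ is binomial $(k-1,s_j)$, $U_j$ is uniform on $[0,1)$, and all these variables are independent. Fathallah (2026, Appendix A) uses this representation for $d=1$. It gives $\mu=Ec(Z)$ and, uniformly in $s$,

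$$E(Z_j-s_j)=\frac{1-2s_j}{2k},\qquad E(Z_j-s_j)^2=\frac{s_j(1-s_j)}k+O(k^{-2}). \tag{4}$$

*Tails.* If $|u-s|>\delta$, then $|\lfloor ku_j\rfloor-(k-1)s_j|\ge k\delta-1$ for some $j$. The inequality of Hoeffding (1963) gives $p_v(x)\le\exp\{-2(v-(k-1)x)^2/(k-1)\}$. Hence, for $k$ beyond a threshold depending only on $\delta$,

$$K_k(s,u)\le k^de^{-k\delta^2}\qquad\text{whenever } |u-s|>\delta. \tag{5}$$

*Size.* Let $0<x<1$ and $w=x(1-x)$, and define

$$I(a)=\frac1{2\pi}\int_{-\pi}^{\pi}|1-x+xe^{i\theta}|^{2a}\,d\theta=\frac1{2\pi}\int_{-\pi}^{\pi}\{1-4w\sin^2(\theta/2)\}^a\,d\theta.$$

Fourier inversion gives $p_v(x)\le I((k-1)/2)$, and Parseval's identity gives $\sum_vp_v(x)^2=I(k-1)$. After the substitution $\theta=y/\sqrt a$, the integrand tends to $e^{-wy^2}$ as $a\to\infty$ and is at most $e^{-4wy^2/\pi^2}$. So $\sqrt a\,I(a)$ tends to $(4\pi w)^{-1/2}$ and is bounded by a constant times $w^{-1/2}$. Multiplying over the coordinates of $s\in(0,1)^d$, we obtain

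$$\sup_uK_k(s,u)=O(M),\qquad \int K_k(s,u)^2\,du\sim M\prod_{j=1}^d\{4\pi s_j(1-s_j)\}^{-1/2}. \tag{6}$$

The first bound is uniform on compact subsets of $(0,1)^d$.

## 3 Main results

The propositions are numbered as in BRT. The central limit theorem, Proposition 4, uses Propositions 1 and 2 but not Proposition 3. We begin with the bias.

**Proposition 1** (Asymptotic Bias). *If $c$ is twice differentiable at $s\in(0,1)^d$ and $k\to\infty$, then*

$$E\hat c(s)=c(s)+k^{-1}\gamma^*(s)+o(k^{-1}),$$

*where*

$$\gamma^*(s)=\frac12\sum_{j=1}^d\left\{(1-2s_j)\frac{\partial c(s)}{\partial s_j}+s_j(1-s_j)\frac{\partial^2c(s)}{\partial s_j^2}\right\}.$$

*Proof.* Let $Q$ be the second order Taylor polynomial of $c$ at $s$. Given $a>0$, choose $\delta>0$ such that $|c(u)-Q(u)|\le a|u-s|^2$ for $|u-s|\le\delta$. By (5),

$$E|c(Z)-Q(Z)|\le a\,E|Z-s|^2+k^de^{-k\delta^2}\int_{[0,1]^d}|c-Q|. \tag{7}$$

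Since $E|Z-s|^2=O(k^{-1})$ and $a$ is arbitrary, the left side is $o(k^{-1})$. By (4) and the independence of the $Z_j$, we have $EQ(Z)=c(s)+k^{-1}\gamma^*(s)+O(k^{-2})$. □

For the variance, put $\ell=\lceil d\ln k/\ln(1/\rho)\rceil$, so that

$$\rho^\ell\le M^{-2},\qquad \ell=O(\ln k)=o(M).$$

The tendency of nearby observations to fall close to $s$ together is measured by

$$D_n(s)=\frac2{nM}\sum_{\substack{1\le i<j\le n\\ j-i\le\ell}}E(K_iK_j)\ \ge0 .$$

**Proposition 2** (Asymptotic Variance). *Under (1) and the assumptions of Proposition 1,*

$$\mathrm{Var}(\hat c(s))=n^{-1}k^{d/2}\{V(s)+D_n(s)+o(1)\},\qquad V(s)=\frac{(4\pi)^{-d/2}\,c(s)}{\prod_{j=1}^d\{s_j(1-s_j)\}^{1/2}}.$$

*Moreover, $D_n(s)\to0$ under the following condition.*

**(P)** *On some fixed neighborhood of $(s,s)$, the pairs $(S_i,S_j)$, $i\ne j$, have densities bounded by a common constant.*

*Proof.* By (4) and (7), $E|c(Z)-c(s)|\to0$. Hence (6) gives

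$$EK_1^2=c(s)\int K_k(s,u)^2\,du+O(M)\,E|c(Z)-c(s)|=M\{V(s)+o(1)\}.$$

Expand the variance of $\sum_iK_i$, using $\mu=O(1)$ at lags up to $\ell$ and (2) at larger lags:

$$\mathrm{Var}\Big(\sum_{i=1}^nK_i\Big)=nEK_1^2+nMD_n(s)+O(n\ell)+O(nM^2\rho^\ell).$$

Both remainders are $o(nM)$, which proves the formula.

Under (P), the neighborhood of $(s,s)$ contributes $O(1)$ to $E(K_iK_j)$, because the kernel integrates to one. Its complement contributes $o(1)$, by (5) and (6). Thus $D_n(s)=O(\ell/M)\to0$. □

BRT state this formula without $D_n(s)$. (Their exponent $-d/2$ is a misprint for the $d/2$ in their proof.) The extra term cannot be dropped.

**Example 1.** Let $Y_i$ be uniform on $[0,1]^d$ and $\tau_i$ uniform on $\{0,1\}$, all independent, and set $S_i=Y_{i+\tau_i}$. This sequence is stationary and $c\equiv1$. Also $\alpha(1)\le1/4$ and $\alpha(h)=0$ for $h\ge2$, so $\alpha(h)\le4^{-h}$. Consecutive observations coincide with probability $1/4$. Hence $E(K_iK_{i+1})=\frac14EK_1^2+\frac34$, while $E(K_iK_j)=1$ at larger lags. It follows that $D_n(s)\to V(s)/2$.

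For uniform convergence, BRT invoke a theorem of Liebscher (1996). The following direct argument combines the splitting into residue classes of Hoeffding (1963) with the stopping device of Ville (1939).

**Proposition 3** (Uniform a.s. Convergence). *Assume (1). Let $J\subset[0,1]^d$ be compact, and let $c$ be twice differentiable with bounded second derivatives on a neighborhood of $J$ in $[0,1]^d$. Put $H=k^{d/2}$ if $J\subset(0,1)^d$, and $H=k^d$ otherwise. If $k\to\infty$ and $\varepsilon_n=(H/n)^{1/2}\ln n\to0$, then*

$$\sup_{s\in J}|\hat c(s)-c(s)|=O(k^{-1}+\varepsilon_n)\quad a.s.$$

*Proof.* All constants below are uniform in $s\in J$. Apply (7) with the first order Taylor polynomial and fixed $a$ and $\delta$. With (4), this gives $\mu-c(s)=O(k^{-1})$. By (3) and (6) we have $K_i=O(H)$, and so $EK_i^2\le C_1H$.

Fix a sign, let $\lambda=\varepsilon_n/H$, and define

$$R_i=\exp\{\pm\lambda(K_i-\mu)-C_1\lambda^2H\}.$$

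For large $n$ we have $|\lambda(K_i-\mu)|\le1$. Then $R_i\le e$, and $ER_i\le1$ because $e^x\le1+x+x^2$ on $[-1,1]$.

Put $A=5d+3$ and $m=\lceil A\ln n/\ln(1/\rho)\rceil$. Let $i_1<\dots<i_q$ be a residue class of $\{1,\dots,n\}$ modulo $m$. Let $L_j$ be the product $R_{i_1}\cdots R_{i_j}$, frozen once it is at least $n^A$, with $L_0=1$. Writing $\xi=L_{j-1}\mathbf 1_{\{L_{j-1}<n^A\}}$, we get from (2)

$$E(L_j-L_{j-1})=E\{\xi(R_{i_j}-1)\}\le\mathrm{Cov}(\xi,R_{i_j})\le e\,n^A\alpha(m)\le eC_0 .$$

By Markov's inequality,

$$P(R_{i_1}\cdots R_{i_q}\ge n^A)\le P(L_q\ge n^A)\le(1+eC_0q)\,n^{-A}.$$

Sum over the nonempty classes and both signs. Outside an event of probability $O(n^{1-A})$, we have $\prod_{i\le n}R_i\le n^{Am}$ for both signs, that is,

$$|\hat c(s)-\mu|\le C_1\lambda H+\frac{Am\ln n}{n\lambda}=O(\varepsilon_n).$$

By the Borel–Cantelli lemma, almost surely this holds for all large $n$ throughout an $n^{-5}$-net of $J$ with $O(n^{5d})$ points. Since $|p_v'|\le k$, the partial derivatives of $K_k(s,u)$ in $s$ are bounded by $k^{d+1}\le H^4\le n^4$. Passing from the net to $J$ therefore costs $O(n^{-1})=O(\varepsilon_n)$. □

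For $J\subset(0,1)^d$, the rate and the bandwidth condition are those of BRT. Bounded second derivatives are implicit in their uniform estimate of the bias. Their rate does not extend to the whole cube.

**Example 2.** Take independent uniform $S_i$ and $k=\lceil(2n)^{1/d}\rceil$, so that $n^{-1/2}k^{d/4}\ln n\to0$. At the origin, $\hat c$ is an integer multiple of $k^d/n\ge2$. Hence $\sup_s|\hat c(s)-1|\ge1$ for every $n$. By continuity, the same holds for the supremum over the open cube.

We come to the central limit theorem, for which we recall the textbook facts about cumulants. For bounded random variables, the joint cumulant is the coefficient of $t_1\cdots t_r$ in $\ln E\exp(\sum_at_a\xi_a)$. Explicitly,

$$\kappa(\xi_1,\dots,\xi_r)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}E\prod_{a\in B}\xi_a, \tag{8}$$

where $\pi$ runs over the partitions of $\{1,\dots,r\}$ and $|\pi|$ is the number of parts. The cumulant is symmetric and multilinear. It vanishes when its arguments form two nonempty independent groups, since the logarithm then splits into a sum.

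Write $\kappa_r(\xi)=\kappa(\xi,\dots,\xi)$. Variables with mean zero and variance one converge in law to $N(0,1)$ if $\kappa_r\to0$ for each $r\ge3$. This is the method of moments (Billingsley, 1995, Theorem 30.2).

**Proposition 4** (Asymptotic Normality). *Assume (1), and let $c$ be twice differentiable at $s\in(0,1)^d$ with $c(s)>0$. Let $k\to\infty$ with $n^{-1}k^{d/2}(\ln k)^4\to0$, which holds in particular if $k=O(n^{2/(4+d)})$. Then*

$$n^{1/2}k^{-d/4}\,\frac{\hat c(s)-E\hat c(s)}{\sqrt{V(s)+D_n(s)}}\ \to\ N(0,1). \tag{9}$$

*The limit stated by BRT,*

$$n^{1/2}k^{-d/4}\,\frac{\hat c(s)-c(s)-k^{-1}\gamma^*(s)}{\sqrt{V(s)}}\ \to\ N(0,1), \tag{10}$$

*holds if and only if*

$$D_n(s)\to0\qquad\text{and}\qquad b_n:=n^{1/2}k^{-d/4}\{E\hat c(s)-c(s)-k^{-1}\gamma^*(s)\}\to0.$$

*The first of these conditions follows from (P), and the second from $\liminf k\,n^{-2/(4+d)}>0$.*

*Proof.* Let $T=\sum_{i\le n}K_i$ and $\sigma^2=\mathrm{Var}(T)$. Since $D_n(s)\ge0$ and $V(s)>0$, Proposition 2 gives

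$$\sigma^2\sim nM\{V(s)+D_n(s)\}\ge nMV(s).$$

Fix $r\ge3$. By multilinearity, $\kappa_r(T)$ is the sum of $\kappa(K_{i_1},\dots,K_{i_r})$ over all tuples in $\{1,\dots,n\}^r$. Sort a tuple, and let $g$ be the largest gap between consecutive indices. At most $r!\,n(g+1)^{r-1}$ tuples have largest gap at most $g$.

If $g\le\ell$, we use Hölder's inequality. It bounds each product of moments in (8) by $EK_1^r\le\mu\sup_uK_k(s,u)^{r-1}$. So the joint cumulant is $O(M^{r-1})$.

If $g>\ell$, replace the group of variables to the right of the gap by an independent copy of that group. The joint cumulant becomes zero. A moment of order $j$ in (8) is $O(M^j)$ before and after the replacement, and by (2) it changes by $O(M^j\rho^g)$. So the original cumulant is $O(M^r\rho^g)$, which is $O(M^{r-1}\rho^{g/2})$ because $M\rho^{\ell/2}\le1$.

Adding the two cases,

$$|\kappa_r(T)|\le C_r\,nM^{r-1}\Big\{(\ell+1)^{r-1}+\sum_{g>\ell}(g+1)^{r-1}\rho^{g/2}\Big\}=O\big(n(\ell M)^{r-1}\big).$$

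As $r-1\le2(r-2)$, it follows that

$$\kappa_r\Big(\frac{T-ET}{\sigma}\Big)=\frac{\kappa_r(T)}{\sigma^r}=O\Big(\big(\ell^4M/n\big)^{(r-2)/2}\Big)\to0 .$$

This proves (9).

Let $W_n$ be the left side of (9). The left side of (10) is $a_nW_n+\beta_n$, with $a_n=\{1+D_n(s)/V(s)\}^{1/2}$ and $\beta_n=b_n/\sqrt{V(s)}$. By convergence of types (Billingsley, 1995, Theorem 14.2), it tends to $N(0,1)$ if and only if $a_n\to1$ and $\beta_n\to0$. Finally, (P) gives $D_n(s)\to0$ by Proposition 2, and $b_n=o(n^{1/2}k^{-(4+d)/4})$ by Proposition 1. □

The assumption $c(s)>0$ is needed for (10) to be defined. Neither of the two conditions for (10) follows from the printed hypotheses of BRT. In Example 1 we have $b_n=0$, and the left side of (10) tends to $N(0,3/2)$. The condition on $b_n$ can fail even for independent data.

**Example 3.** Take independent observations with $c(u)=1+(1-2u_1)(1-2u_2)$, and let $s=(1/4,1/4)$. By (4), $E\hat c(s)=1+(1-k^{-1})^2/4$, so $b_n=n^{1/2}k^{-5/2}/4$. This diverges for $k=\lceil\ln n\rceil$, although $k=O(n^{2/(4+d)})$.

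## 4 Conclusion

At an interior point where $c$ is positive and twice differentiable, the summands of the Bernstein density copula estimator are nonnegative and of size $O(k^{d/2})$, with bounded mean and a second moment of exact order $k^{d/2}$. Under exponential mixing and the bandwidth condition of Proposition 4, these facts and a count of index tuples give asymptotic normality. Joint densities are needed only to reduce the asymptotic variance to its value for independent data. Estimated margins and polynomial mixing rates lie outside the setting of BRT and are not treated here.
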